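# The Exact Communication Cost of Testing an Edge in Federated Granger Causality Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Granger causality methods decide whether one client's past helps predict another client's future while the raw series stay local. A recent approach computes a variance for every cross-client edge and keeps the edges that pass a significance test. This paper determines how significant any such test can be for a given amount of communication. For a stationary Gaussian state-space system, detecting an edge at level $\alpha\to0$ with power tending to one takes exactly $(1+\kappa^{-2}+o(1))\log_2(1/\alpha)$ bits between the source client and the rest of the network. The constant $\kappa$ is an explicit function of the cross-covariances of the local Kalman innovations. The result holds in every dimension and at every coupling strength, and it allows feedback and correlated noise. The lower bound is non-asymptotic and permits unlimited data and interaction. A three-message test attains it without knowing the coupling. We deduce a sharp floor on edge standard errors. We also show that, for one-way coupling from a $p$-dimensional state, establishing an edge costs at most $4p^2$ times as much as establishing dependence, and that this factor is best possible.

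## 1 Introduction

In many industrial systems, each subsystem is monitored by a different client. The Granger-causal edges between subsystems must then be inferred from messages. Mohanty et al. (2025) estimate these edges by exchanging filtered states and gradients with a server. Mohanty, Mohamed and Gebraeel (2026) derive steady-state variances for that procedure and use them in an edge test, whose tolerance is calibrated on time-shifted data.

Their variances describe one algorithm, and they leave open how much better another algorithm could do. Known communication bounds for detecting correlation do not settle the question. When the edge from client $n$ to client $m$ is absent, the two series may still be strongly dependent through the reverse edge or through common noise. A valid test must rule out all such explanations.

We find the exact limit. Call $\log_2(1/\alpha)$ the number of *bits of evidence* supplied by a level-$\alpha$ rejection. Every edge has a cost $\mathcal C=1+\kappa^{-2}$, defined in (4), which is the number of transmitted bits needed per bit of evidence. The paper is organized around four questions:

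- **Sources:** Which explanations must an edge test exclude?
- **Propagation:** How much evidence against them can an interactive exchange create?
- **Cost:** What is the optimal number of bits?
- **Utility:** What follows for standard errors and for time-shift calibration?

**Main Contributions:**

1. We prove a data processing inequality for interactive protocols under two Gaussian laws with the same marginals. Both laws may be dependent, and their cross-covariance matrices are arbitrary (Theorem 5.2).
2. We prove that every edge test needs $\mathcal C$ bits per bit of evidence, of which $\mathcal C-1$ must disclose private data (Theorem 6.2).
3. We construct a test that attains both bounds. With a budget of $r$ bits per bit of evidence, it detects every edge with $\mathcal C<r$ (Theorem 6.3).
4. We obtain a sharp bound on the $z$-score of any validly calibrated edge estimate (Corollary 7.1).
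5. For one-way systems, we compute $\mathcal C$ from one Riccati and one Lyapunov equation and prove the sharp factor $4p^2$. We also show that transmitting at every time step can be wasteful by an unbounded factor (Section 8).

## 2 Related Work

With centralized data, Granger causality is quantified by the measure of Geweke (1982) and tested through directed information (Kontoyiannis and Skoularidou, 2016). Its description by cross-correlations of separately whitened series goes back to Pierce and Haugh (1977). Ahmadi et al. (2022) study its recovery from quantized measurements. The survey of Guo et al. (2026) lists optimal rates for federated causal discovery as an open problem.

In distributed hypothesis testing, exact one-way exponents are known for testing against independence (Ahlswede and Csiszár, 1986), conditional independence (Rahman and Wagner, 2012), and dependence (Wu and Watanabe, 2026). General one-way converses appear in the last paper and in Wen and Gohari (2024). These results concern i.i.d. data and two fully specified laws.

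The closest work is Hadar et al. (2019a), which builds on Liu et al. (2017). It shows that $k$ interactive bits about $\rho$-correlated Gaussian pairs yield at most $\rho^2k$ bits of divergence from independence. Hadar et al. (2019b) bound the exponent between two scalar correlations. Applied to an edge test, the independence bound gives only $\rho^{-2}$ in place of $\mathcal C$, which can be smaller by an unbounded factor. To our knowledge, the exact cost for the composite Granger null was not known, even for one-way protocols.

Several of our tools are borrowed. The interpolation in Theorem 5.2 is a continuous form of the hybrid argument used for internal information cost (Braverman and Rao, 2014) and by Wen and Gohari (2024). The hardest null solves a hyperbolic Nehari problem of the type introduced by Helton (1980). The test combines quantization with binning, as in Shimokawa et al. (1994). What is new is the interactive inequality, a statistic that is valid over the whole Granger null, and the exact match between them.

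## 3 Preliminaries

**State Space Model.** There are $M$ clients, and
$$h^t=Ah^{t-1}+w^t,\qquad y^t=Ch^t+\nu^t. \tag{1}$$
The noises are independent white Gaussian sequences with covariances $Q$ and $R$. The matrix $C$ is block diagonal, and client $m$ observes $y_m^t\in\mathbb R^{d_m}$.

**Granger Causality.** Fix a *source* $n$ and a *target* $m\neq n$. Let $y_{-n}$ collect all series except $y_n$. The edge $n\to m$ is *absent* if
$$\mathrm E[y_m^t\mid y^{<t}]=\mathrm E[y_m^t\mid y_{-n}^{<t}].$$
When the states are observed and $Q\succ0$, this is the condition $A_{mn}=0$.

### 3.1 Federated Testing of an Edge

**Protocols.** We merge the server and all clients other than $n$ into one party, the *receiver*. The source holds data $\mathbf x$, the receiver holds $\mathbf y$, and they share independent randomness $\Omega$. For each value of $\Omega$, a protocol is a finite binary tree. Each inner node belongs to one party, which sends a 1 with a probability that depends on its own data. The leaf reached is the transcript $\Pi$. The output is a possibly randomized function of $(\Omega,\Pi,\mathbf y)$.

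Any client–server scheme with finite messages induces such a protocol. One may count all traffic on the source's link. Alternatively, one may count all uplink traffic and leave the downlink free, since the server has no data.

**Costs.** Let $\mathbb P$ be the true law, and let $k$ be the expected number of bits sent under $\mathbb P$. The *disclosure*, or internal information cost, is
$$\mathcal I=I_{\mathbb P}(\Pi;\mathbf x\mid\mathbf y,\Omega)+I_{\mathbb P}(\Pi;\mathbf y\mid\mathbf x,\Omega).$$
For another data law $\mathbb Q$, write $D_{\mathbb Q}=D(\mathbb P_{\Omega,\Pi,\mathbf y}\,\|\,\mathbb Q_{\Omega,\Pi,\mathbf y})$. Information and divergence are measured in nats.

## 4 Sources of Cost

**Sources.** Two kinds of explanation compete with a true edge.

**(S1) *Chance.*** The source may be independent of the receiver. For two clients, this is the law that time shifting imitates.

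**(S2) *Other dependence.*** Reverse edges, indirect paths or common noise may imitate the edge.

We will show that (S2) forces the parties to disclose $\kappa^{-2}$ bits per bit of evidence. Excluding (S1) requires one further bit beyond what is disclosed.

**Assumptions.**

**(A1) *Stationarity.*** The process $y$ is centered, stationary and Gaussian. Its spectral density is rational and positive definite on the unit circle. This holds in (1) if $A$ is stable and either $R\succ0$, or $y=h$ and $Q\succ0$.

**(A2) *Local Models.*** The laws of $y_n$ and of $y_{-n}$ are known. Each party runs its own steady-state Kalman filter and holds its innovations for $1\le t\le T$. In the bounds on $k$ and $\mathcal I$, a party may hold any finite number of linear functionals of its own process.

**(A3) *Validity.*** The edge is present under $\mathbb P$. A *null law* satisfies (A1), has the two marginal laws in (A2), and has no edge $n\to m$. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every null law.

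## 5 Information Propagation

*Notation.* Let $X_t$ be the innovation of $y_n^t$ given its own past, and let $Y_t$ be that of $y_{-n}^t$. Normalize both to identity covariance. For $Y_t$, use a lower triangular factor with client $m$ listed first, and call the first $d_m$ entries the *target coordinates*. Define the convolution operator $F$ on square-summable sequences by
$$F_j=\mathrm E_{\mathbb P}[Y_tX_{t-j}^\top],\qquad (Fv)_t=\sum_{j\in\mathbb Z}F_jv_{t-j}.$$
By (A1), the $F_j$ decay geometrically and $\|F\|<1$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $v_{>t}$ | Part of a source sequence $v$ at times after $t$ |
| $s_{>t}$ | Target coordinates of a receiver sequence $s$ at times after $t$ |
| $v_+,\ s_+$ | $v_{>0}$ and $s_{>0}$ |
| $v_-,\ s_-$ | $v-v_+$ and $s-s_+$ |
| $\rho$ | Maximal coherence $\Vert F\Vert$ |
| $\Gamma$ | Hankel operator $v_-\mapsto(Fv_-)_+$ |

The edge is absent exactly when the target coordinates of $Y_t$ are uncorrelated with every earlier $X_s$. Equivalently, $\Gamma=0$.

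### 5.1 Cross-Covariances

For operators $K_0,K_1$ of norm less than one, define
$$\sigma(K_0,K_1)=\big\|(I-K_0K_0^\top)^{-1/2}(K_1-K_0)(I-K_1^\top K_1)^{-1/2}\big\|. \tag{2}$$
For scalars, this equals $\sinh|\operatorname{artanh}K_1-\operatorname{artanh}K_0|$. The following facts are classical, and (3) is the identity of Hua (1955).

**Lemma 5.1 (Geometry of Cross-Covariances).** *Put $B=K_1-K_0$, $S_i=I-K_i^\top K_i$ and $\tilde S_i=I-K_iK_i^\top$. Then*
$$(I-K_1^\top K_0)S_0^{-1}(I-K_0^\top K_1)=S_1+B^\top\tilde S_0^{-1}B. \tag{3}$$
*Moreover, $\sigma$ is symmetric, and $\sigma(V^\top K_0U,V^\top K_1U)\le\sigma(K_0,K_1)$ for all isometries $U,V$.*

### 5.2 During Communication

The next theorem says that evidence against a dependent law must be paid for by disclosure.

**Theorem 5.2 (Evidence Requires Disclosure).** *Let $\mathbf x,\mathbf y$ be standard Gaussian vectors of any finite dimensions. Suppose they are jointly Gaussian with $\mathrm E[\mathbf y\mathbf x^\top]=K_1$ under $\mathbb P$ and $K_0$ under $\mathbb Q$, where $\|K_0\|,\|K_1\|<1$. Then every protocol satisfies*
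$$D_{\mathbb Q}\le\sigma(K_0,K_1)^2\,\mathcal I.$$

Evidence against independence is paid for by the remaining bits. This is a form of Theorem 4 of Hadar et al. (2019a).

**Lemma 5.3 (Evidence Against Independence).** *If $\mathbb Q$ is the product of the marginals of $\mathbb P$, then $D_{\mathbb Q}+\mathcal I\le k\ln2$.*

## 6 Steady-State Cost

Define
$$\boxed{\ \kappa^2=\sup_{v\ne0}\frac{\|(Fv)_+\|^2-\|v_+\|^2}{\|v\|^2-\|Fv\|^2},\qquad \mathcal C=1+\frac1{\kappa^2}.\ } \tag{4}$$
The supremum is finite because $\rho<1$. It is positive because $\Gamma\ne0$, as one sees by taking $v_+=0$. Equivalently,
$$\frac1{\mathcal C}=\sup_v\frac{\|(Fv)_+\|^2-\|v_+\|^2}{\|v_-\|^2-\|(Fv)_-\|^2}, \tag{5}$$
where $v$ ranges over sequences with a positive numerator. For two clients, (5) is the largest fraction of the net energy absorbed by the filter $F$ up to time 0 that it can return afterwards.

**Proposition 6.1 (Hardest Null).** *For every $\epsilon>0$, there is a null law whose innovation cross-covariance operator $G$ satisfies $\sigma(G,F)\le\kappa+\epsilon$.*

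Applying Theorem 5.2 to this law, and Lemma 5.3 to the independent law, gives the lower bound.

**Theorem 6.2 (Lower Bound).** *For every record length and every protocol,*
$$\inf_{\mathbb Q\text{ null}}D_{\mathbb Q}\le\min\Big\{\kappa^2\mathcal I,\ \frac{k\ln2}{\mathcal C}\Big\}. \tag{6}$$
*Consequently, every test of level $\alpha$ and power at least $1-\beta$ satisfies*
$$k\ge\mathcal C\Big[(1-\beta)\log_2\frac1\alpha-1\Big],\qquad \mathcal I\ge(\mathcal C-1)\Big[(1-\beta)\ln\frac1\alpha-\ln2\Big].$$

**Theorem 6.3 (A Matching Test).** *Fix $r>1$. Let $\alpha\to0$, with record lengths satisfying $T/\ln(1/\alpha)\to\infty$. There are three-message tests, which do not depend on $F$, with the following properties.*

1. *They have level $\alpha$ and always send at most $(r+o(1))\log_2(1/\alpha)$ bits.*
2. *For every system with $\mathcal C<r$, their power tends to one and $\mathcal I\le(r-1+o(1))\ln(1/\alpha)$.*

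To obtain power $1-\beta$, run this test with probability $1-\beta+o(1)$ and otherwise send nothing. Letting $r$ decrease to $\mathcal C$ gives the main result.

**Corollary 6.4 (Exact Cost).** *Let $k^*(\alpha,\beta)$ be the infimum of $k$ over all record lengths and all tests of level $\alpha$ and power at least $1-\beta$. For every $\beta\in(0,1)$,*
$$\lim_{\alpha\to0}\frac{k^*(\alpha,\beta)}{\log_2(1/\alpha)}=(1-\beta)\,\mathcal C.$$

## 7 Downstream Utility

The test of Mohanty et al. (2026) is based on the score $(|\hat a|-\varepsilon)/s$, where $\hat a$ estimates an edge, $\varepsilon$ is a tolerance and $s$ is a standard error. In the absence of an edge, it treats $\hat a$ as Gaussian with mean in $[-\varepsilon,\varepsilon]$ and variance $s^2$. The next result applies to every estimator with such a guarantee, or with its sub-Gaussian relaxation.

**Corollary 7.1 (Floor on Standard Errors).** *Let $\hat a$ be a $\mathbb P$-integrable output of a protocol. Suppose that $\mathrm E_{\mathbb Q}e^{\lambda\hat a}\le e^{|\lambda|\varepsilon+\lambda^2s^2/2}$ for all real $\lambda$ and all null laws $\mathbb Q$. Then*
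$$\frac{|\mathrm E_{\mathbb P}\hat a|-\varepsilon}{s}\le\sqrt{\frac{2k\ln2}{\mathcal C}}.$$
*For every system, the constant is sharp as $k\to\infty$.*

Time-shift calibration addresses only (S1). The next result compares the two guarantees.

**Proposition 7.2 (Edge versus Dependence).** *We have*
$$\|\Gamma\|^2\le\frac1{\mathcal C}\le\min\Big\{\rho^2,\ \frac{\|\Gamma\|^2}{(1-\rho^2)^2}\Big\}.$$
*If the level is required only under independence, Corollary 6.4 holds with $\rho^{-2}$ in place of $\mathcal C$.*

Under weak coupling, dependence is therefore priced by the operator norm of $F$, and an edge by its Hankel norm. The two costs can be arbitrarily far apart. For example, take $F_0=1/2$, $F_1\to0$ and all other $F_j=0$.

## 8 Examples

A *one-way system* has two clients, observed states $y=h$, a stable $A$ with $A_{12}=0$ and $A_{21}\neq0$, and $Q=\operatorname{diag}(Q_1,Q_2)\succ0$. Client 1 is the source, and its state has dimension $p$.

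**Theorem 8.1 (Closed Form).** *In a one-way system, $\kappa^2=\lambda_{\max}(\Sigma\mathcal O)$, where*
$$\Sigma=\operatorname{Var}(h_1^0\mid h_2^t,\ t\le0),\qquad \mathcal O=\sum_{j\ge0}(A_{11}^j)^\top A_{21}^\top Q_2^{-1}A_{21}A_{11}^j.$$

Here $\Sigma$ is a Kalman error covariance and $\mathcal O$ is an observability Gramian.

**Theorem 8.2 (Price of Direction).** *In a one-way system, $\rho^{-2}\le\mathcal C\le4p^2\rho^{-2}$. For every $p$, the factor $4p^2$ cannot be reduced.*

**Proposition 8.3 (Scalar Systems).** *Let both states be scalar, with $A_{11}=a\in[0,1)$, $A_{21}=b$ and $Q=I$. Put $V=1+b^2\Sigma$, so that $\ln V$ is Geweke's causality measure. Then*
$$\Sigma=1+\frac{a^2\Sigma}{V},\qquad \mathcal C=1+\frac{1-a^2}{V-1},\qquad \rho^2=\frac{b^2V}{(V-a)^2}.$$
*A test that sends at least one bit per time step, has level $\alpha$ under independence, and has power tending to one must send at least $2/\log_2V-o(1)$ bits per bit of evidence.*

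Every pair $V>1$, $a\in[0,1)$ occurs, by taking $b^2=(V-1)(1-a^2/V)$. Geweke's measure therefore does not determine the cost. At any fixed $V$, the cost falls to one bit per bit of evidence as $a\to1$, while the bound for per-step transmission stays fixed. Taking $V$ near 1 makes the gap arbitrarily large.

**Table 2: Bits per bit of evidence for $a=0.9$, $b=0.05$, where $\Sigma=5$ and $V=81/80$**

| Level guaranteed under | Protocols | Cost |
|---|---|---|
| Independence only | All | exactly $5$ |
| Every null law | All | exactly $16.2$ |
| Either of these | At least one bit per time step | more than $111$ |

## 9 Limitations

The results concern Gaussian processes and Granger causality between observed series, at the level of whole clients. With measurement noise, this notion can differ from the latent condition $A_{mn}\neq0$.

The null laws may have a larger state dimension than the true system. Some freedom of this kind is necessary. In Proposition 8.3 with $a>0$ and $A_{22}=0$, the target's series is not AR(1), so a client that trusts a first-order model could infer the edge without communicating.

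The lower bound holds for any number of separate clients. For $M>2$, the matching test lets the clients other than the source pool their data. That test also assumes exact local models, and it uses a random codebook whose size is polynomial in $1/\alpha$ with a possibly large degree. We do not determine the full trade-off between bits and record length.

## References

- Ahlswede, R. and Csiszár, I. (1986). Hypothesis testing with communication constraints. *IEEE Trans. Inf. Theory* 32.
- Ahmadi, S., Nair, G. N. and Weyer, E. (2022). Granger causality from quantized measurements. *Automatica* 142.
- Arveson, W. (1975). Interpolation problems in nest algebras. *J. Funct. Anal.* 20.
- Boyd, S. and Doyle, J. (1987). Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.* 9.
- Braverman, M. and Rao, A. (2014). Information equals amortized communication. *IEEE Trans. Inf. Theory* 60.
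- Geweke, J. (1982). Measurement of linear dependence and feedback between multiple time series. *JASA* 77.
- Guo, X. et al. (2026). A survey on federated causal discovery and inference. arXiv:2606.23741.
- Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019a). Communication complexity of estimating correlations. *STOC*; arXiv:1901.09100.
- Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019b). Error exponents in distributed hypothesis testing of correlations. *ISIT*.
- Helton, J. W. (1980). The distance of a function to $H^\infty$ in the Poincaré metric; electrical power transfer. *J. Funct. Anal.* 38.
- Hua, L.-K. (1955). Inequalities involving determinants. *Acta Math. Sinica* 5.
- Kontoyiannis, I. and Skoularidou, M. (2016). Estimating the directed information and testing for causality. *IEEE Trans. Inf. Theory* 62.
- Liu, J., Cuff, P. and Verdú, S. (2017). Secret key generation with limited interaction. *IEEE Trans. Inf. Theory* 63.
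- Mohanty, A., Mohamed, N. and Gebraeel, N. (2026). Uncertainty quantification in federated Granger causality learning. arXiv:2602.13004.
- Mohanty, A., Mohamed, N., Ramanan, P. and Gebraeel, N. (2025). Federated Granger causality learning for interdependent clients with state space representation. *ICLR*.
- Parrott, S. (1978). On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.* 30.
- Pierce, D. A. and Haugh, L. D. (1977). Causality in temporal systems. *J. Econometrics* 5.
- Rahman, M. S. and Wagner, A. B. (2012). On the optimality of binning for distributed hypothesis testing. *IEEE Trans. Inf. Theory* 58.
- Shimokawa, H., Han, T. S. and Amari, S. (1994). Error bound of hypothesis testing with data compression. *ISIT*.
- Wen, Z. and Gohari, A. (2024). A new upper bound for distributed hypothesis testing using the auxiliary receiver approach. arXiv:2409.14148.
- Wu, H. and Watanabe, S. (2026). Distributed hypothesis testing against dependence. arXiv:2608.24403.

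# Technical Appendix

## A Proofs

Given $\Omega$, a protocol reaches the leaf $\pi$ with probability $f_\pi(\mathbf x)g_\pi(\mathbf y)$. Here $f_\pi$ and $g_\pi$ are the products of the branch probabilities of the two parties along the path. In particular,
$$\sum_\pi f_\pi(x)g_\pi(y)=1\quad\text{for all }x,y. \tag{7}$$

### A.1 Lemma 5.1

We have $I-K_0^\top K_1=S_0-K_0^\top B$ and $S_1=S_0-K_0^\top B-B^\top K_0-B^\top B$. So the left side of (3), minus $S_1$, equals
$$B^\top(I+K_0S_0^{-1}K_0^\top)B=B^\top\tilde S_0^{-1}B.$$
It follows that $1+\sigma(K_0,K_1)^2=\|S_0^{-1/2}(I-K_0^\top K_1)S_1^{-1/2}\|^2$. Exchanging $K_0$ and $K_1$ transposes this operator, which proves symmetry.

Finally, $\sigma(K_0,K_1)$ is the least $\sigma\ge0$ such that
$$\langle b,Ba\rangle^2\le\sigma^2(\|a\|^2-\|K_1a\|^2)(\|b\|^2-\|K_0^\top b\|^2)\quad\text{for all }a,b.$$
Apply this to $Ua$ and $Vb$. Then use $\|V^\top K_1Ua\|\le\|K_1Ua\|$ and $\|U^\top K_0^\top Vb\|\le\|K_0^\top Vb\|$. ∎

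### A.2 Theorem 5.2

**Step 1: Smoothing.** Both sides are averages over $\Omega$, so fix $\Omega$. Replace each node function $q$ by $\epsilon+(1-2\epsilon)\mathrm E\,q(\cdot+\epsilon Z)$, with $Z$ standard Gaussian. The result is a protocol whose $f_\pi$ and $g_\pi$ are bounded away from zero and have bounded derivatives of every order.

As $\epsilon\to0$, these functions converge almost everywhere. Hence $\mathcal I=H(\Pi|\mathbf x)+H(\Pi|\mathbf y)-2H(\Pi|\mathbf x,\mathbf y)$ converges, by bounded convergence. The joint laws converge in total variation, and divergence is lower semicontinuous. It therefore suffices to treat smooth protocols. The bounds above justify all the differentiations below.

**Step 2: Interpolation.** Use the notation of Lemma 5.1 and suppress the index $\pi$. For $s\in[0,1]$, $i\in\{0,1\}$ and independent standard Gaussian vectors $Z,Z'$, put
$$f^i(s,\xi,\eta)=\mathrm E f\big(\xi+K_i^\top\eta+\sqrt s\,S_i^{1/2}Z\big),$$
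$$g^1(s,\xi,\eta)=\mathrm E g\big(\eta+K_1\xi+\sqrt{1-s}\,\tilde S_1^{1/2}Z'\big).$$
Since $S_i+K_i^\top K_i=I$ and $\tilde S_1+K_1K_1^\top=I$, all three functions are annihilated by
$$\mathcal L=\partial_s+\tfrac12\Delta_\eta-\tfrac12\Delta_\xi.$$

Let $\mu=f^1g^1$. For independent $\xi\sim N(0,(1-s)I)$ and $\eta\sim N(0,sI)$, define $\mathrm E_s[\phi]=\sum_\pi\mathrm E[\mu_\pi\phi_\pi]$. The two endpoints are as follows.

- At $s=0$, this is expectation over $(\Pi,\mathbf x)$ under $\mathbb P$. There $f^0=f^1=f(\mathbf x)$ and $g^1=\mathrm E_{\mathbb P}[g(\mathbf y)|\mathbf x]$.
- At $s=1$, it is expectation over $(\Pi,\mathbf y)$ under $\mathbb P$. There $f^1=\mathrm E_{\mathbb P}[f(\mathbf x)|\mathbf y]$, $f^0=\mathrm E_{\mathbb Q}[f(\mathbf x)|\mathbf y]$ and $g^1=g(\mathbf y)$.

Therefore
$$I(\Pi;\mathbf x|\mathbf y)=(\mathrm E_0-\mathrm E_1)\ln f^1,\qquad I(\Pi;\mathbf y|\mathbf x)=(\mathrm E_1-\mathrm E_0)\ln g^1,$$
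$$D_{\mathbb Q}=(\mathrm E_1-\mathrm E_0)\ln(f^1/f^0).$$

**Step 3: Derivatives.** Put $u=\nabla_\xi\ln f^1$, $u_0=\nabla_\xi\ln f^0$ and $w=\nabla_\eta\ln g^1$. Then
$$\nabla_\eta\ln f^1=K_1u,\qquad\nabla_\eta\ln f^0=K_0u_0,\qquad\nabla_\xi\ln g^1=K_1^\top w.$$
Write $[\phi,\psi]=\nabla_\eta\phi\cdot\nabla_\eta\psi-\nabla_\xi\phi\cdot\nabla_\xi\psi$, so that $\mathcal L(\phi\psi)=\phi\mathcal L\psi+\psi\mathcal L\phi+[\phi,\psi]$. The gradient formulas give $[f^1,g^1]=0$, and hence $\mathcal L\mu=0$.

The heat equation gives $\frac d{ds}\mathrm E\,\psi(s,\xi,\eta)=\mathrm E\,\mathcal L\psi$. Thus, for $\phi\in\{f^0,f^1,g^1\}$,
$$\frac d{ds}\mathrm E_s\ln\phi=\mathrm E_s\Big([\ln\mu,\ln\phi]-\tfrac12[\ln\phi,\ln\phi]\Big).$$
For $\phi=f^1$, the integrand is $-\frac12u^\top S_1u$. For $\phi=g^1$, it is $\frac12w^\top\tilde S_1w$. Hence
$$\mathcal I=\frac12\int_0^1\mathrm E_s\big[u^\top S_1u+w^\top\tilde S_1w\big]\,ds. \tag{8}$$
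For $\phi=f^0$, set $z=(I-K_0^\top K_1)u+B^\top w$. The integrand is
$$\tfrac12u_0^\top S_0u_0-u_0^\top z\ \ge\ -\tfrac12z^\top S_0^{-1}z.$$
Hence
$$D_{\mathbb Q}\le\frac12\int_0^1\mathrm E_s\big[z^\top S_0^{-1}z-u^\top S_1u\big]\,ds. \tag{9}$$

**Step 4: The cross term vanishes.** Differentiating (7) in both variables gives $\sum_\pi\nabla f_\pi(x)\nabla g_\pi(y)^\top=0$ for all $x,y$. Substitute the arguments that define $f^1$ and $g^1$, and average over the independent $Z,Z'$. This gives $\sum_\pi\mu_\pi u_\pi w_\pi^\top=0$, so $\mathrm E_s[uw^\top]=0$.

Expanding (9) and using (3), we obtain
$$D_{\mathbb Q}\le\frac12\int_0^1\mathrm E_s\big[u^\top B^\top\tilde S_0^{-1}Bu+w^\top BS_0^{-1}B^\top w\big]\,ds.$$
By (2), $B^\top\tilde S_0^{-1}B\preceq\sigma(K_0,K_1)^2S_1$ and $BS_0^{-1}B^\top\preceq\sigma(K_1,K_0)^2\tilde S_1$. The symmetry of $\sigma$ and (8) complete the proof. ∎

### A.3 Lemma 5.3

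Fix $\Omega$ and put $\bar f_\pi=\mathrm Ef_\pi(\mathbf x)$. Then
$$D_{\mathbb Q}=\mathrm E_{\mathbb P}\ln\frac{f_\Pi(\mathbf x)}{\bar f_\Pi}-I(\Pi;\mathbf x|\mathbf y).$$
The function $f_\pi/\bar f_\pi$ is a probability density relative to the law of $\mathbf x$. By Gibbs' inequality, the first term is at most $I(\Pi;\mathbf x)$. Hence
$$D_{\mathbb Q}+\mathcal I\le I(\Pi;\mathbf x)+I(\Pi;\mathbf y|\mathbf x)\le H(\Pi).$$
The leaves form a prefix code, so $H(\Pi)$ is at most $\ln2$ times the expected depth. Now average over $\Omega$. ∎

### A.4 Proposition 6.1

We use the following finite-dimensional form of the distance formula of Arveson (1975). It also follows by induction from the completion theorem of Parrott (1978).

> Let $\Phi:\mathcal H\to\mathcal H'$ be a linear map between finite-dimensional Hilbert spaces. Let $\mathcal H_0\subseteq\dots\subseteq\mathcal H_N$ be subspaces of $\mathcal H$, and let $E_0\succeq\dots\succeq E_N$ be orthogonal projections on $\mathcal H'$. If $\|E_t\Phi|_{\mathcal H_t}\|\le1$ for all $t$, then there is a contraction $\Phi'$ with $E_t\Phi'|_{\mathcal H_t}=E_t\Phi|_{\mathcal H_t}$ for all $t$.

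**Step 1: A finite horizon.** Let $F^N$ be the compression of $F$ to times $1,\dots,N$. By (4) and shift invariance, every $a$ supported on these times satisfies
$$\|(F^Na)_{>t}\|^2\le\kappa^2(\|a\|^2-\|F^Na\|^2)+\|a_{>t}\|^2. \tag{10}$$
Let $\mathcal H$ consist of pairs $(a,c)$ of such sequences, with the Hilbert norm
$$\|(a,c)\|^2=\kappa^2(\|a\|^2-\|F^Na\|^2)+\|a+c\|^2.$$
Put $\Phi(a,c)=F^Na$ and $\mathcal H_t=\{(a,c):c_{>t}=0\}$. Let $E_0=I$, and let $E_ts=s_{>t}$ for $t\ge1$.

The hypothesis for $t=0$ holds because $c=0$ on $\mathcal H_0$ and $\|F^N\|\le1$. For $t\ge1$, it follows from (10), since $\|a+c\|\ge\|a_{>t}\|$ on $\mathcal H_t$.

The resulting contraction agrees with $\Phi$ on $\mathcal H_0$, so it has the form $\Phi'(a,c)=F^Na+G^Nc$. The other constraints say that $(G^Nc)_{>t}=0$ whenever $c_{>t}=0$. In other words, the entries of $G^N$ from a source time to any later target coordinate vanish. Contractivity reads
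$$\|F^Na+G^Nc\|^2+\kappa^2\|F^Na\|^2\le\kappa^2\|a\|^2+\|a+c\|^2. \tag{11}$$

**Step 2: Stationarity.** Tile $\mathbb Z$ by intervals of length $N$, and repeat $(F^N,G^N)$ along the diagonal. Inequality (11) still holds. Its left side is convex in the pair of operators, so it also holds for the average $(\bar F,G)$ over the $N$ offsets of the tiling.

Both averages are convolution operators with finitely many nonzero coefficients, and $G$ keeps the vanishing entries of Step 1. Also $\bar F_j=\max\{0,1-|j|/N\}F_j$. Thus $\|\bar F-F\|\to0$ as $N\to\infty$, and $\|\bar F\|\le\rho$.

Put $\bar S=I-\bar F^\top\bar F$ and $a'=a+c$. Then (11) says that the map $(\kappa\bar S^{1/2}a,a')\mapsto(\bar F-G)a+Ga'$ is a contraction. Equivalently,
$$(\bar F-G)\bar S^{-1}(\bar F-G)^\top\preceq\kappa^2(I-GG^\top). \tag{12}$$
Let $b$ be a unit vector with $x=\|G^\top b\|\ge\rho$. Since $\bar S^{-1}\succeq I$, (12) gives $(x-\rho)^2\le\kappa^2(1-x^2)$. Hence $\|G\|\le\rho'$ for some $\rho'<1$ that does not depend on $N$. Now (12) gives $\sigma(G,\bar F)\le\kappa$. The inverses in (2) are uniformly bounded, so $\sigma(G,F)\le\kappa+o(1)$.

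**Step 3: The law.** Since $\|G\|<1$, there is a stationary Gaussian pair of standard white sequences $X,Y$ with cross-covariance $G$. Its spectral density is a positive definite trigonometric polynomial. Pass $X$ and $Y$ through the filters that generate $y_n$ and $y_{-n}$ from their innovations under $\mathbb P$. The result satisfies (A1), has the required marginals, and has no edge. ∎

### A.5 Theorem 6.2

Whiten each party's data. The coordinates then form an orthonormal family in the closed span of that party's innovations. So the data cross-covariance is $V^\top FU$, for isometries $U,V$ that depend only on the marginal laws. Under the law of Proposition 6.1, it is $V^\top GU$.

Write $D_*$ for the infimum in (6). Lemma 5.1 and Theorem 5.2 give $D_*\le(\kappa+\epsilon)^2\mathcal I$ for every $\epsilon>0$. The independent law is also a null law, so Lemma 5.3 gives
$$k\ln2\ge D_*+\mathcal I\ge(1+\kappa^{-2})D_*.$$
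This proves (6). Data processing, applied to the decision of the test, gives $D_*\ge(1-\beta)\ln(1/\alpha)-\ln2$. ∎

### A.6 Theorem 6.3

Put $\ell=\ln(1/\alpha)$ and $\ell'=\ln(4\ell/\alpha)$. All coins below belong to $\Omega$. For a vector $x$ with $\|x\|<1$, let $\iota(x)=-\frac12\ln(1-\|x\|^2)$. Let $\lambda_x(u,z)$ be the density of $N(\langle x,z\rangle,1-\|x\|^2)$ relative to $N(0,1)$, evaluated at $u\in\mathbb R$.

**Step 1: Designs.** A *design* consists of an integer $L$, a rational $\delta>0$, a source sequence $v$ and a receiver sequence $s$. Both sequences are rational, are supported on $-L<t\le L$, and have norm at most $1/2$. We require that
$$\gamma=\iota(s_+)-\iota(v_+)-5\delta\qquad\text{and}\qquad c=\iota(v)-\iota(s)+3\delta$$
satisfy $0<c<(r-1)\gamma$. These conditions imply $c<1$.

Let $F^{[L]}$ be the compression of $F$ to the window $-L<t\le L$. The design *fits* if $\|F^{[L]}v-s\|<\delta$.

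If $\mathcal C<r$, then some design satisfies $\|F^{[L]}v-s\|<\delta/4$. To see this, use (4) to choose a finitely supported rational $v$ and a large $L$ with
$$0<\|v\|^2-\|F^{[L]}v\|^2<(r-1)\big(\|(F^{[L]}v)_+\|^2-\|v_+\|^2\big).$$
Multiply $v$ by a small rational number. Since $\iota(x)=\|x\|^2/2+O(\|x\|^4)$, the same inequalities then hold with $\iota$ in place of the squared norm. Finally, take $\delta$ small and $s$ close to $F^{[L]}v$.

**Step 2: The test for one design.** Take $N=\lceil\ell'/\gamma\rceil$ consecutive blocks $X_{(i)},Y_{(i)}$ of length $2L$. Index each block internally by $-L<t\le L$. For $u\in\mathbb R^N$, put
$$\Lambda_1=\prod_i\lambda_v(u_i,X_{(i)}),\qquad\Lambda_2=\prod_i\lambda_{v_+}(u_i,X_{(i)}),$$
$$\Lambda_3=\prod_i\lambda_s(u_i,Y_{(i)}),\qquad\Lambda_4=\prod_i\lambda_{s_+}(u_i,Y_{(i)}).$$
The source knows the set $\mathcal A$, and the receiver knows the set $\mathcal B$, where
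$$\mathcal A=\big\{u:\ |N^{-1}\ln\Lambda_1-\iota(v)|\le\delta,\ \ N^{-1}\ln\Lambda_2\le\iota(v_+)+\delta\big\},$$
$$\mathcal B=\big\{u:\ N^{-1}\ln\Lambda_3\ge\iota(s)-\delta,\ \ N^{-1}\ln\Lambda_4\ge\iota(s_+)-\delta\big\}.$$

Draw $W=\lceil e^{N(\iota(v)+2\delta)}\rceil$ independent words from $N(0,I_N)$. Give each word an independent uniform label of $b=\lceil(Nc+\ell')/\ln2\rceil$ bits. The source marks each word $u$ independently with probability
$$\mathbf 1_{\mathcal A}(u)\,\Lambda_1(u)\,e^{-N(\iota(v)+\delta)}\le1.$$
It sends the label of the first marked word, or a failure flag if there is none. The receiver rejects exactly when it receives a label that is carried by a word in $\mathcal B$.

Since $Nc\le(r-1)\ell'+1$, the message has at most $r\ell'/\ln2+4$ bits.

**Step 3: Level.** Let $U\sim N(0,I_N)$ be independent of the data. We claim that, under every null law,
$$\mathrm E\big[\Lambda_1(U)\Lambda_4(U)/\Lambda_2(U)\big]=1. \tag{13}$$
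The earlier half of $X_{(1)}$ is independent of all the other variables in this product. Indeed, apart from $U$, these are later source innovations and later target coordinates.

Integrating out that half turns $\lambda_v(U_1,X_{(1)})$ into $\lambda_{v_+}(U_1,X_{(1)})$, which cancels the first factor of $\Lambda_2$. The remaining factor $\lambda_{s_+}(U_1,Y_{(1)})$ integrates to one in $U_1$. Repeating this for blocks $2,\dots,N$ proves (13).

A rejection can occur in two ways. First, some word may lie in $\mathcal A\cap\mathcal B$. By (13), Markov's inequality and a union bound, this has probability at most
$$We^{-N(\iota(v)+\iota(s_+)-\iota(v_+)-3\delta)}\le2e^{-N\gamma}\le2e^{-\ell'}.$$
Second, another word in $\mathcal B$ may share the chosen label. Since $\mathrm E\Lambda_3(U)=1$, the expected number of words in $\mathcal B$ is at most $2e^{Nc}$, under any data law. The labels are independent of the words, the marks and the data. So this event has probability at most $2e^{Nc}2^{-b}\le2e^{-\ell'}$.

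The level of the design is therefore at most $4e^{-\ell'}=\alpha/\ell$.

**Step 4: Power.** Suppose that the design fits. Let
$$\tilde U_i=\langle v,X_{(i)}\rangle+\sqrt{1-\|v\|^2}\,Z_i,$$
with fresh standard Gaussians $Z_i$. Given the data, $\tilde U$ has density $\Lambda_1$ relative to $N(0,I_N)$.

If $z$ is a standard Gaussian vector with $\mathrm E[\tilde U_iz]=x'$, direct calculation gives
$$\mathrm E\ln\lambda_x(\tilde U_i,z)=\iota(x)+\frac{\langle x,x'-x\rangle}{1-\|x\|^2}.$$
For $z=X_{(i)}$ we have $x'=v$, and the last term vanishes for $x=v$ and $x=v_+$. For $z=Y_{(i)}$ we have $x'=F^{[L]}v$, and the last term is at most $2\delta/3$ in absolute value for $x=s$ and $x=s_+$.

The blocks form a stationary Gaussian sequence whose covariances tend to zero, so the sequence is ergodic. Hence $\mathbb P(\tilde U\in\mathcal A\cap\mathcal B)\to1$.

Let $q$ and $q'$ be the conditional probabilities, given the data, that $\tilde U$ lies in $\mathcal A$ and in $\mathcal A\cap\mathcal B$. Each word is marked with probability $qe^{-N(\iota(v)+\delta)}$. The first marked word has the law of $\tilde U$ conditioned on $\mathcal A$. So the conditional probability that it exists and lies in $\mathcal B$ is at least
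$$q'\big(1-\exp(-qe^{N\delta})\big).$$
This tends to one in probability, and so the power tends to one.

**Step 5: Choosing the design.** Enumerate the designs in a fixed order. The protocol has three messages.

1. The source sends the signs of the coordinates of $X_1,\dots,X_{N_0}$, where $N_0=\lceil\sqrt\ell\rceil$.
2. The receiver computes
$$\hat F_j=\sqrt{\pi/2}\;N_0^{-1}\sum_{t:\ 1\le t,\,t-j\le N_0}Y_t\operatorname{sign}(X_{t-j})^\top.$$
It announces the first design of index at most $\ell$ with $\|\hat F^{[L]}v-s\|<\delta/2$ and $2LN\le T$. If there is none, it does not reject.
3. The parties run Step 2 for the announced design.

The first two messages have $o(\ell)$ bits. A union bound over the at most $\ell$ candidate designs gives level $\alpha$, even though the data are reused.

Now let $\mathcal C<r$, and let $j^*$ be the index of the design found in Step 1. By ergodicity, each $\hat F_j$ converges in probability to $F_j$. With probability tending to one, $\|(\hat F^{[L]}-F^{[L]})v\|<\delta/4$ for all designs of index at most $j^*$. On that event, for small $\alpha$, the announced design has index at most $j^*$ and fits. Applying Step 4 to these finitely many designs shows that the power tends to one.

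**Step 6: Disclosure.** We have $\mathcal I\le H(\Pi|\mathbf x,\Omega)+H(\Pi|\mathbf y,\Omega)$. The first term is bounded by the length of the second message, so it is $o(\ell)$.

By Markov's inequality, with probability at least $1-1/\ell$ every candidate design has at most $2\ell^2e^{Nc}$ words in $\mathcal B$. By Steps 4 and 5, the chosen word lies in $\mathcal B$ with probability $1-o(1)$. Outside an event of probability $o(1)$, the label therefore belongs to a list of size $e^{(r-1+o(1))\ell}$ that the receiver knows. The label always has $O(\ell)$ bits, and the earlier messages have $o(\ell)$ bits. Hence $H(\Pi|\mathbf y,\Omega)\le(r-1+o(1))\ell$. ∎

### A.7 Corollary 7.1

For every null law and every $\lambda$, the variational formula for divergence gives
$$D_{\mathbb Q}\ge\lambda\,\mathrm E_{\mathbb P}\hat a-|\lambda|\varepsilon-\lambda^2s^2/2.$$
Optimizing over $\lambda$ and applying (6) proves the bound.

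For sharpness, let $z\to\infty$. Run the test of Theorem 6.3 with $\alpha=e^{-z^2/2}/z$ and any $r>\mathcal C$. Put $\hat a=z\,\mathbf 1\{\text{reject}\}$. For $\lambda\ge0$,
$$\mathrm E_{\mathbb Q}e^{\lambda\hat a}\le1+\alpha\lambda ze^{\lambda z}\le1+\lambda e^{\lambda^2/2}\le e^{\lambda+\lambda^2/2}.$$
For $\lambda<0$, the expectation is at most one. So the hypothesis holds with $s=\varepsilon=1$. Meanwhile, $\mathrm E_{\mathbb P}\hat a=(1-o(1))z$ and $2k\ln2\le(r+o(1))z^2$. ∎

### A.8 Proposition 7.2

For a unit $v$ with $v_+=0$, the ratio in (4) is at least $\|\Gamma v\|^2/(1-\|\Gamma v\|^2)$. Hence $1/\mathcal C\ge\|\Gamma\|^2$. The ratio is always at most $\rho^2/(1-\rho^2)$, so $1/\mathcal C\le\rho^2$.

By the Cauchy–Schwarz inequality,
$$\|(Fv)_+\|^2\le\big(\|\Gamma\|\|v_-\|+\rho\|v_+\|\big)^2\le\frac{\|\Gamma\|^2\|v_-\|^2}{1-\rho^2}+\|v_+\|^2.$$
Thus $1/\mathcal C\le\kappa^2\le\|\Gamma\|^2/(1-\rho^2)^2$.

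For the independence null, repeat A.5 with $G=0$, for which $\sigma(0,F)^2=\rho^2/(1-\rho^2)$. Then repeat A.6 with $v_+$ replaced by $0$ and $s_+$ by $s$ for all source and receiver sequences. Identity (13) still holds under independence, and the supremum in (4) becomes $\rho^2/(1-\rho^2)$. ∎

### A.9 Theorem 8.1

In a one-way system, $X_t$ is a normalization of $w_1^t$, and $F$ is causal. Splitting time at 0 gives
$$F=\begin{pmatrix}F_{--}&0\\ \Gamma&F_{++}\end{pmatrix}.$$
The denominator in (5) is $\langle v_-,(I-F_{--}^\top F_{--})v_-\rangle$. The maximum of the numerator over $v_+$ is $\langle\Gamma v_-,(I-F_{++}F_{++}^\top)^{-1}\Gamma v_-\rangle$. Hence
$$1/\mathcal C=\big\|(I-F_{++}F_{++}^\top)^{-1/2}\,\Gamma\,(I-F_{--}^\top F_{--})^{-1/2}\big\|^2.$$
Now $X_+$ is independent of $(X_-,Y_-)$, and $Y_+$ is independent of $Y_-$. The right side is therefore the squared maximal correlation between $X_-$ and $Y_+$, conditional on $(X_+,Y_-)$.

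Put $z_t=h_2^t-A_{22}h_2^{t-1}=A_{21}h_1^{t-1}+w_2^t$. Because $A_{22}$ is stable, $z$ has the same past as $h_2$ and $Y$. Let $e_t=h_1^t-\mathrm E[h_1^t|z_{\le t}]$, which has covariance $\Sigma$. For $t\ge1$, the residual of $z_t$ given $(X_+,Y_-)$ is
$$A_{21}A_{11}^{t-1}e_0+w_2^t.$$
These residuals have the same closed span as the residuals of $Y_+$. The vector $e_0$ lies in the span of the residuals of $X_-$, and each $w_2^t$ with $t\ge1$ is orthogonal to that span.

So a finite combination $\sum_{t\ge1}b_t^\top z_t$ has best squared conditional correlation $x/(1+x)$, where
$$x=\frac{\operatorname{Var}\big(\sum_tb_t^\top A_{21}A_{11}^{t-1}e_0\big)}{\sum_tb_t^\top Q_2b_t}.$$
The supremum of $x$ is $\lambda_{\max}(\Sigma\mathcal O)$. Since $1/\mathcal C=\kappa^2/(1+\kappa^2)$, the claim follows. ∎

### A.10 Theorem 8.2

The lower bound is part of Proposition 7.2. For the upper bound, put $V=A_{21}\Sigma A_{21}^\top+Q_2$ and $J=A_{11}\Sigma A_{21}^\top V^{-1}$. The innovation of $z_t$ is $A_{21}e_{t-1}+w_2^t$, and the Kalman recursion gives
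$$e_t=(A_{11}-JA_{21})e_{t-1}+w_1^t-Jw_2^t.$$
Up to orthogonal changes of coordinates, it follows that
$$F_j=V^{-1/2}A_{21}(A_{11}-JA_{21})^{j-1}Q_1^{1/2}\quad(j\ge1),\qquad F_j=0\quad(j\le0). \tag{14}$$
Thus $\Gamma=(F_{i+j+1})_{i,j\ge0}$ has rank at most $p$.

The main block diagonal of $\Gamma$ contains the odd coefficients, and the adjacent diagonal contains the even ones. Along each diagonal, the block norms sum to at most the trace norm of $\Gamma$. This gives the standard bound (Boyd and Doyle, 1987)
$$\rho\le\sum_j\|F_j\|\le2p\|\Gamma\|.$$
By Proposition 7.2, $\mathcal C\le\|\Gamma\|^{-2}\le4p^2\rho^{-2}$.

For sharpness, take a scalar target with $A_{22}=0$ and $Q_2=1$. With $a_i=1-\theta^i$ and $0<\theta<1$, let
$$A_{11}=\operatorname{diag}(a_1,\dots,a_p),\qquad A_{21}=b\,(1-a_1^2,\dots,1-a_p^2),\qquad Q_1=\mathbf 1\mathbf 1^\top+\epsilon I.$$
Let $\Sigma_0\succeq\Sigma$ be the stationary covariance of $h_1$. As $b\downarrow0$, we have $J\to0$ and $V\to1$. Since $\rho\ge\|\sum_jF_j\|$, formula (14) gives
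$$\liminf_{b\downarrow0}\rho/b\ge\sum_i(1+a_i).$$

By Theorem 8.1, $\kappa^2/b^2\le\lambda_{\max}(\Sigma_0\mathcal O/b^2)$, and the right side does not depend on $b$. Put
$$\mathsf D=\operatorname{diag}\big(\sqrt{1-a_i^2}\big),\qquad \mathsf G_{ij}=\frac{\sqrt{(1-a_i^2)(1-a_j^2)}}{1-a_ia_j}.$$
Then $\mathcal O/b^2=\mathsf D\mathsf G\mathsf D$, and $\Sigma_0\to\mathsf D^{-1}\mathsf G\mathsf D^{-1}$ as $\epsilon\to0$. So the bound on $\kappa^2/b^2$ tends to $\|\mathsf G\|^2$.

Finally, as $\theta\to0$, we have $\mathsf G\to I$ and $\sum_i(1+a_i)\to2p$. Hence $\rho^2\mathcal C\ge\rho^2/\kappa^2$ comes arbitrarily close to $4p^2$. ∎

### A.11 Proposition 8.3

The first identity is the scalar Riccati equation. Theorem 8.1 gives $\kappa^2=b^2\Sigma/(1-a^2)=(V-1)/(1-a^2)$. By (14), $F_j=bV^{-1/2}(a/V)^{j-1}$ for $j\ge1$, which gives $\rho$.

The target's measurements and filter states up to time $T$ are functions of $Y_1,\dots,Y_T$ and of its finite-dimensional state at time 0. That state has finite mutual information with $X$, since $\rho<1$. Given all of $X$ and $Y_{<t}$, the variable $Y_t$ has variance $1/V$. So the mutual information between the two records is at most $\frac T2\ln V+O(1)$.

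By data processing against the independent law, $T\ge(2-o(1))\ln(1/\alpha)/\ln V$. Since $k\ge T$, the claim follows. ∎
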